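# Global Convergence of Gradient Descent from Almost Every Initialization Beyond the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2026) showed that gradient descent (GD) on a broad class of analytic networks enters a region of small gradient, and left global convergence open. We prove that GD with a small fixed learning rate converges linearly to zero loss, from almost every initialization and for almost all labels, in two settings of arbitrary depth. The first is a pre-normalized residual network or transformer with generic inputs, a wide residual stream and narrow blocks. The second is any network assembled from the usual analytic blocks with one layer of width linear in the number of training tokens, after an arbitrarily small frozen perturbation that adds no trainable parameter. Without the perturbation, the second statement fails at every width. Neither result assumes dissipativity, bounded weights or a small initial loss. The main step needs no width condition: gradient flow almost surely avoids strict saddles at infinity, and the least Hessian eigenvalue along it is eventually at least $-t^{-1+o(1)}$. This step uses the recent non-oscillation theorem of Do, Jentzen and Kuckuck.

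## 1 Introduction

A basic task for the theory of deep learning is to explain why gradient methods fit the training data although the loss is nonconvex. The neural tangent kernel (NTK) theory does so for networks that stay close to their linearization at initialization (Jacot et al., 2018; Du et al., 2019). Guarantees that let the features evolve mostly concern shallow or infinitely wide models, which leaves out finite compositions of attention, normalization and feedforward blocks.

Wang (2026, Theorem 1) treats such compositions. The hypotheses are a generic rank condition, a local dissipative condition and an arbitrarily small rescaling of the blocks. For almost every initialization, GD then reaches the region $\|\nabla\mathcal L\|\le\epsilon_{\mathcal L}$. The loss there may be large, the learning rate depends on $\epsilon_{\mathcal L}$, and the Polyak–Łojasiewicz (PL) constants along the trajectory may tend to zero.

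The usual route to a global result is to show that every bad stationary point is a strict saddle and then apply the stable manifold theorem. Network losses are not coercive, so the weights can diverge while the loss stays positive, and this route says nothing about such trajectories. We supply the missing analysis at infinity. Our contributions are as follows.

- For every network built from the blocks in Wang (2026), with any data and any width, GD reaches approximate *second-order* stationarity from almost every initialization (Theorem 1). The dissipative condition, the rescaling and the exceptional learning rates are all removed.
- For pre-normalized networks with a wide residual stream, and for general networks with one wide layer and a small frozen offset, GD reaches arbitrarily small loss for all labels. For almost all labels it converges linearly to a global minimizer, with a learning rate independent of the target accuracy (Theorem 2).
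- When the stream is not normalized, we give explicit constants. Under Xavier initialization they do not depend on the stream width (Proposition 1).
- The hypotheses of Wang (2026) alone do not imply global convergence, whatever the width (Proposition 2).

## 2 Related Work

**Convergence Beyond the NTK Regime.** Chizat and Bach (2018) identify the limit of an infinitely wide shallow network, assuming that the flow converges. Chen et al. (2022) obtain linear rates with feature learning when one wide layer is trained. For deep mean-field transformers the available guarantees are local (Barboni et al., 2026; Herty and Liu, 2026). Tsipory et al. (2026) treat deep feedforward networks of finite width with Langevin noise and Gaussian initialization, and reach a positive loss floor. We use no noise, train every layer, and allow any initial law with a density.

**Saddle Points and Diverging Weights.** Lee et al. (2016) and Panageas and Piliouras (2017) exclude convergence to a finite strict saddle. Kranz et al. (2025) use o-minimality to study network flows that diverge. Do et al. (2026) prove that definable gradient trajectories do not oscillate, even when unbounded. We combine their theorem with the classical invariant-cone argument to exclude saddles at infinity.

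**Residual Connections and Generic Landscapes.** The closest landscape result is that of Yun et al. (2019), which extends Shamir (2018). For unnormalized residual networks with narrow blocks, under a rank condition, each critical point is either a strict saddle or as good as the best linear predictor. Our wide-stream condition is modeled on theirs. Added connections to the output (Liang et al., 2018; Nguyen et al., 2019) and small frozen perturbations (Soudry and Carmon, 2016) are also known to improve the landscape. The use of generic data together with an unused hidden direction is familiar from low-rank optimization (Boumal et al., 2016). These landscape results do not establish convergence of training.

## 3 Preliminary

We write $\|\cdot\|$ for the Euclidean norm of parameters, data and outputs, and for the operator norm of derivatives. "Almost every" refers to Lebesgue measure. The constant $C$ may change from line to line. The lemmas of this section are proved in Appendix A.

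### 3.1 Definable and Tame Maps

Fix an o-minimal structure on the real field containing the exponential and the Gaussian distribution function. Such a structure exists by Wilkie (1999), and we call its sets and maps *definable*. We use these standard facts (van den Dries, 1998):

- First-order formulas in definable objects describe definable sets, and definable sets are Borel.
- A definable family of nonempty sets has a definable selection.
- A definable map is $C^1$ on an open subset of full measure of its domain.
- The domain of a definable function of one variable splits into finitely many points and intervals of monotonicity. Their number is bounded within a definable family.

**Definition 1 (Tame Map).** A map between Euclidean spaces is *tame* if it is real-analytic and definable, and its derivatives of order at most three are polynomially bounded.

**Lemma 1.** Polynomials, sigmoid, tanh, softmax, SiLU, GELU, and smoothed, layer and batch normalization with $\epsilon>0$ are tame. So are sums, products and compositions of tame maps.

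The next estimate is of a standard type in tame geometry (Yomdin and Comte, 2004).

**Lemma 2 (Derivative Bound).** Let $\mathcal Q$ be a bounded cube and let $g_\tau$ be a definable family of maps on sets $S_\tau\subseteq\mathcal Q$, with $\|g_\tau\|\le1$. There is $C$ such that, for all $\tau$ and $M>0$, outside a subset of $S_\tau$ of measure at most $C/M$, the map $g_\tau$ is differentiable and $\|g_\tau'\|\le M$.

### 3.2 Non-Oscillation of Gradient Flow

**Theorem A (Do et al., 2026, Theorem 1.1).** Let $G$ be a definable $C^1$ function on an open set $U\subseteq\mathbb R^p$. Let $I$ be a nondegenerate interval and let $\gamma\in C^1(I,U)$ satisfy $\dot\gamma=\nabla G(\gamma)$. Then $\gamma^{-1}(A)$ is a finite union of points and intervals for every definable $A\subseteq U$.

Let $\mathcal L\ge0$ be tame and let $\dot\theta=-\nabla\mathcal L(\theta)$. An *observable* is a function of the form $g(t)=G(\theta(t),t)$ for large $t$, with $G$ definable.

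**Lemma 3 (Observables).** The flow exists for all $t\ge0$, and:

1. A definable condition on $(\theta(t),t)$ either holds for all large $t$ or fails for all large $t$. Every observable has a limit in $[-\infty,\infty]$.
2. If $G$ is $C^1$ on an open definable set containing the tail of $(\theta(t),t)$, and $g=O(t^a)$ with $a$ rational, then $\dot g=O(t^{a-1})$.
3. We have $\|\theta(t)\|=o(t^{1/2})$ and $\|\nabla\mathcal L(\theta(t))\|=o(t^{-1/2})$. For every $j$, the $j$th time derivative satisfies $\|\theta^{(j)}(t)\|=O(t^{1/2-j})$.

## 4 Convergence Theory

### 4.1 Training Setup

The $N$ training samples contain $n$ tokens in total, so $n=N$ for vector inputs. The tokens are the columns of $X\in\mathbb R^{d\times n}$. The labels and network outputs are $Y,F(\theta)\in\mathbb R^{d_o\times n}$. The loss and the GD iteration are
$$\mathcal L(\theta)=\frac1{2N}\|F(\theta)-Y\|^2,\qquad \theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k).$$
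We write $\theta(t)$ for the gradient flow started at $\theta^0$. With $\mu(\theta)=\lambda_{\min}(\nabla F\,\nabla F^\top)\ge0$, the chain rule gives
$$\|\nabla\mathcal L(\theta)\|^2\ge\frac{2\mu(\theta)}N\mathcal L(\theta).\tag{1}$$

### 4.2 Model Assumptions

**Assumption 1 (Tameness).** The map $(\theta,X)\mapsto F$ is tame.

This is stronger than the abstract regularity assumptions of Wang (2026). By Lemma 1, it holds for every concrete architecture considered there.

**Assumption 2 (Architecture).** One of the following holds. Each case designates a frozen matrix $z$, which will be taken generic.

**(W) Wide residual stream.** The network is
$$U_0=X,\qquad U_{\ell+1}=U_\ell+B_\ell\,\psi_\ell\big(\omega;A_\ell\,\mathrm{LN}_\ell(U_\ell)\big)\quad(0\le\ell<L),\qquad F=PU_L.$$
The $\psi_\ell$ are arbitrary tame maps, which may mix tokens, and $A_\ell\in\mathbb R^{p_\ell\times d}$, $B_\ell\in\mathbb R^{d\times q_\ell}$. On a column $u$ with mean entry $\bar u$,
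$$\mathrm{LN}_\ell(u)=\gamma_\ell\odot\frac{u-\bar u\mathbf 1}{\sqrt{d^{-1}\|u-\bar u\mathbf 1\|^2+\epsilon^2}}+b_\ell .$$
All of $A_\ell,B_\ell,\gamma_\ell,b_\ell,\omega,P$ are trained, and
$$d>n+d_o+1+\sum_\ell(p_\ell+q_\ell).$$
Here $z=X$.

**(O) One wide layer with an offset.** The parameters are $\theta=(W,\vartheta)$, with $W\in\mathbb R^{d_o\times m}$ and $m>2n+d_o$. A network $F_0$ depends on $W$ only through the product $W\Phi(\vartheta)$, where $\Phi(\vartheta)\in\mathbb R^{m\times n}$ holds the inputs of that layer. We train
$$F(\theta)=F_0(\theta)+W\Xi$$
with a frozen $\Xi\in\mathbb R^{m\times n}$. Here $X$ is arbitrary and $z=\Xi$.

### 4.3 Examples of the Model Family

**Example 1 (Transformer with a Wide Stream).** An attention block with $n_h$ heads of size $d_h$ has $p_\ell=3n_hd_h$ and $q_\ell=n_hd_h$. A biased feedforward block of width $m$ has $p_\ell=m$ and $q_\ell=m+1$. A pre-normalized transformer with $L'$ blocks of each kind therefore satisfies (W), with no modification, once
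$$d>n+d_o+1+L'(4n_hd_h+2m+1).$$

**Example 2 (Transformer with One Wide Block).** In the transformer of Wang (2026, Lemma 5), let $W$ be the output matrix of any one feedforward block. Case (O) requires width $m>2n+d$, whereas that paper requires the width to exceed the number $nd$ of scalar labels.

The offset may be Gaussian with arbitrarily small variance. It can also be realized as a function of the input. If a fixed feature map $\chi$ takes linearly independent values on the training tokens and $\Omega$ is Gaussian, then $\Xi=\Omega\chi(X)$ has a density.

### 4.4 Main Convergence Theorems

**Theorem 1 (Second-Order Stationarity).** Suppose Assumption 1 holds, and fix any data. For almost every $\theta^0$:

1. **Gradient Flow.** For every $\beta>0$ and all large $t$,
$$\nabla^2\mathcal L(\theta(t))\succeq-t^{\beta-1}I.$$
2. **Gradient Descent.** For every $\delta>0$ there are $T,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and $k=\lceil T/\eta\rceil$,
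$$\|\nabla\mathcal L(\theta^k)\|\le\delta,\qquad\nabla^2\mathcal L(\theta^k)\succeq-\delta I,\qquad\mathcal L(\theta^k)\le\prod_{j<k}\Big(1-\frac{\eta\mu(\theta^j)}N\Big)\mathcal L(\theta^0).$$

The exponent $-1$ is optimal. For $\mathcal L=\frac12(1+\|\theta\|^2)^{-1}$ on $\mathbb R^2$, every nonzero trajectory has $\|\theta(t)\|^4\sim4t$, and the tangential Hessian eigenvalue is asymptotic to $-1/(4t)$.

**Theorem 2 (Global Convergence).** Suppose Assumptions 1 and 2 hold.

1. **All Labels.** For every $Y$, almost every $z$ and almost every $\theta^0$,
$$\mathcal L(\theta(t))\le t^{-1+o(1)}.$$
For every $\delta>0$, GD with any sufficiently small learning rate reaches $\mathcal L\le\delta$.
2. **Almost All Labels.** For almost every $(z,Y)$ and almost every $\theta^0$, there are $T,\eta_0,\mu_*>0$ with the following property. For every $\eta\in(0,\eta_0]$, the iterates converge to a point of zero loss, and for all $k\ge k_0=\lceil T/\eta\rceil$,
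$$\mu(\theta^k)\ge\mu_*,\qquad\mathcal L(\theta^k)\le\Big(1-\frac{\eta\mu_*}N\Big)^{k-k_0}\mathcal L(\theta^0).$$

The proof has three steps. First, negative curvature separates nearby trajectories exponentially, while Lemma 3 makes their high time derivatives very small. These two facts are incompatible on a set of positive measure, which gives Theorem 1 (Appendix B). Second, for generic $z$, second-order stationarity in $\theta$ extends to a curvature bound in $(\theta,z)$. The residual $F-Y$ appears as a mixed second derivative, so it must tend to zero. Third, for generic $Y$, zero loss can be approached only at a finite point where $\mu>0$. The last two steps are in Appendix C.

## 5 Interpretation of the Convergence Results

### 5.1 Bounded Dynamics and a Uniform PL Constant

In Theorem 2(2), boundedness of the entire trajectory is a conclusion. Wang (2026) allows both exponential decay and a slower regime in which $\mu(\theta^k)\to0$. Under Assumption 2, for generic data and initialization and small learning rates, only the exponential regime occurs. A single learning rate then serves all accuracies.

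### 5.2 Scaling of the Learning Rate

The constants in Theorems 1 and 2 are not explicit. Without normalization of the stream, a conservation law yields explicit ones for all labels. This adapts the imbalance argument for linear networks (Min et al., 2021) and does not use Theorem A.

Consider (W) with each $\mathrm{LN}_\ell$ replaced by the identity, and assume $\varsigma=\sigma_{\min}(X)>0$. Let $\mathcal A$ be the vertical stack of the $A_\ell$ and $P$, and let $\mathcal B=[B_0,\dots,B_{L-1}]\in\mathbb R^{d\times q}$. Let $Q$ project onto the orthogonal complement of the columns of $X$, and put
$$\mathcal C(\theta)=Q(\mathcal B\mathcal B^\top-\mathcal A^\top\mathcal A)Q.$$

**Proposition 1 (Explicit Rate).** For almost every $\theta^0$, the $q$th largest eigenvalue of $\mathcal C(\theta^0)$ equals $2\alpha^2$ for some $\alpha>0$. Set
$$R=(\alpha+\|\mathcal B^0\|)\exp\frac{2\|F(\theta^0)-Y\|}{\varsigma\alpha},$$
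and let $\mathsf G,\mathsf L$ bound $\|\nabla\mathcal L\|,\|\nabla^2\mathcal L\|$ on the ball of radius $2R$ about $\theta^0$. If
$$\eta\le\min\Big\{\frac1{\mathsf L},\frac R{\mathsf G},\frac{\alpha^2}{2\mathcal L(\theta^0)}\Big\},$$
then for all $k\ge0$,
$$\|\theta^k-\theta^0\|\le R,\qquad\mathcal L(\theta^k)\le\Big(1-\frac{\eta\varsigma^2\alpha^2}{NR^2}\Big)^k\mathcal L(\theta^0).$$
Suppose further that $\mathcal A,\mathcal B$ have Xavier-normal blocks, and that $d\to\infty$ with $\psi_\ell,\omega^0,X^\top X,Y$ fixed. With probability tending to one, the admissible learning rate and the constant $\varsigma\alpha/R$ are bounded below independently of $d$.

The proof is in Appendix D.

## 6 Implications of the Convergence Theory

### 6.1 The Offset Cannot Be Dropped

**Proposition 2.** Let $d=1$, $N\ge3$, $m\ge1$, let $\sigma$ be GELU, and let
$$f(\theta;x)=p\Big(x+\sum_{j=1}^ma_j\sigma(w_jx+b_j)+b'\Big).$$
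For almost all data, there is a nonempty open set of initializations from which GD, with any sufficiently small learning rate, converges to a point of positive loss. This remains true after the block is multiplied by a positive constant.

For $m>N$, this network satisfies the model assumptions of Wang (2026), by Lemmas 1, 3 and 4 there. Some further hypothesis is therefore needed for global convergence. Local minima of this kind are known (Ding et al., 2022), and we give the short argument in Appendix D.

### 6.2 Comparison with the NTK Regime

NTK arguments require the initial residual to be small relative to the conditioning of the initial Jacobian. Theorem 2 imposes no such relation. It holds at a fixed width for labels and initial weights of any size.

The theorem also does not follow from a global PL inequality, because trained features can cancel the offset. For example, let $F=W(\Phi+\Xi)$ with $\Phi$ trainable. Then $(W,\Phi)=(0,-\Xi)$ is stationary, and it has positive loss whenever $Y\ne0$.

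## 7 Discussions

We have strengthened small gradient to second-order stationarity for all tame networks, and to zero loss under Assumption 2. Three limitations remain. The general constants are not explicit, so no polynomial running time is claimed. In case (O), zero loss is attained by the network with the offset, and we do not show that $W\Xi$ is small at the limit. Case (W) needs no offset, but it excludes blocks or outputs as wide as the stream. Global convergence for such networks from almost every initialization is not settled here.

## Appendix

## A Preliminary Properties

**Proof of Lemma 1.** Closure follows from the product and chain rules. Sigmoid, tanh, softmax, the Gaussian distribution function and $u\mapsto(\|u\|^2+\epsilon^2)^{-1/2}$ are analytic and definable, with bounded derivatives of each order. The remaining maps are built from these and polynomials. ∎

**Proof of Lemma 2.** Each $g_\tau$ is $C^1$ on an open subset of $S_\tau$ of full measure. On a line parallel to a coordinate axis, each component has at most $K$ intervals of monotonicity, with $K$ independent of $\tau$ and of the line. The absolute value of its derivative along that line thus has integral at most $2K$. Fubini's theorem gives $\int_{S_\tau}\|g_\tau'\|\le C$, and Markov's inequality concludes. ∎

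**Proof of Lemma 3.** The energy bound $\int\|\dot\theta\|^2\le\mathcal L(\theta^0)$ gives $\|\theta(t)-\theta^0\|^2\le t\mathcal L(\theta^0)$, so the flow is global.

(1) The curve $(\theta(t),t)$ is a gradient trajectory of $(\theta,s)\mapsto s-\mathcal L(\theta)$, so Theorem A gives the first claim. Applying that claim to the conditions $g>c$, for $c\in\mathbb R$, shows that $g$ has a limit.

(2) This is the classical argument for Hardy fields. By the chain rule, $t^{1-a}\dot g$ is an observable, so it has a limit. If the limit were infinite, then $|g(2t)-g(t)|/t^a\to\infty$, contradicting $g=O(t^a)$.

(3) The observable $t\|\dot\theta\|^2$ has a limit, which is zero by the energy bound. Integrating gives $\|\theta(t)\|=o(t^{1/2})$. Each $\theta^{(j)}(t)$ is a smooth definable function of $\theta(t)$, so (2) applies inductively. ∎

The next lemma passes from the flow to GD. Its second part is the Łojasiewicz trapping argument (Absil et al., 2005).

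**Lemma 4.** Suppose Assumption 1 holds.

1. For each $T>0$, we have $\theta^{\lceil T/\eta\rceil}\to\theta(T)$ as $\eta\to0$. For small $\eta$, all steps up to that index satisfy
$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\frac\eta2\|\nabla\mathcal L(\theta^k)\|^2\le\Big(1-\frac{\eta\mu(\theta^k)}N\Big)\mathcal L(\theta^k).\tag{2}$$
2. Let $\mathcal U$ be a neighborhood of a local minimizer $\theta^*$. There are an open $\mathcal V\ni\theta^*$ and $\eta_1>0$ such that GD started in $\mathcal V$ with $\eta\le\eta_1$ stays in $\mathcal U$, satisfies (2), and converges.

*Proof.* The limit in (1) is convergence of Euler's method on a compact time interval. For small $\eta$, the iterates lie in a fixed ball on which $\|\nabla^2\mathcal L\|\le1/\eta$. Taylor's formula and (1) from Section 4.1 then give (2).

For the second part, write $E=\mathcal L-\mathcal L(\theta^*)$. Choose a ball $B(\theta^*,2r)\subseteq\mathcal U$ on which $E\ge0$ and Łojasiewicz's inequality $\|\nabla\mathcal L\|\ge cE^{1-a}$ holds, with $c>0$ and $0<a<1$. For small $\eta$, a step from $B(\theta^*,r)$ stays in the larger ball and satisfies (2). Concavity gives
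$$E(\theta^k)^a-E(\theta^{k+1})^a\ge\frac{ac}2\|\theta^{k+1}-\theta^k\|.$$
If $E(\theta^k)=0$, the iterate is stationary and this is trivial. Take $\mathcal V$ to be the set where $\|\theta-\theta^*\|+2E(\theta)^a/(ac)<r$. By induction the iterates remain in $B(\theta^*,r)$, and their path has finite length. ∎

## B Saddles at Infinity: Proof of Theorem 1

It suffices to treat one rational $\beta\in(0,1)$. Put $s(t)=t^{\beta-1}$. By tameness, there is an integer $r\ge1$ such that $\nabla^2\mathcal L$ is $Ct^{r-1}$-Lipschitz on $\{\|\theta\|\le2\sqrt t\}$ for $t\ge1$. Fix an integer $J$ with $J\beta>r+\frac12$.

For an integer $M\ge1$, let $\mathcal N_M$ be the closed set of initializations such that
$$\lambda_{\min}\big(\nabla^2\mathcal L(\theta(t))\big)\le-s(t),\qquad\|\theta^{(J)}(t)\|\le Mt^{1/2-J}\qquad\text{for all }t\ge M.$$
By Lemma 3, every initialization violating part 1 of the theorem for this $\beta$ lies in some $\mathcal N_M$. Suppose that $\mathcal N_M$ has positive measure. Let $\theta(t)$ start at a density point $\theta^0\in\mathcal N_M$, and write $H(t)=\nabla^2\mathcal L(\theta(t))$.

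**Step 1: a slowly moving spectral splitting.** Each ordered eigenvalue of $H(t)/s(t)$ is an observable and has a limit. The least limit is at most $-1$. Choose $0<a<b<1$ such that no limit lies in $[-b,-a]$. For large $t$, the spectrum of $H(t)$ avoids $[-bs,-as]$, and the spectral projector $\Pi(t)$ for the eigenvalues below $-bs$ is nonzero.

This projector is a bounded, smooth, definable function of $(\theta,t)$ on the open set where the spectrum avoids that interval. Lemma 3(2) gives $\|\dot\Pi\|=O(1/t)$.

**Step 2: an invariant cone.** Let $\tilde\theta(t)$ be another trajectory, and set
$$\Delta=\tilde\theta-\theta,\qquad x=\|\Pi\Delta\|^2,\qquad y=\|(I-\Pi)\Delta\|^2.$$
For large $t$, whenever $\|\Delta\|\le t^{-r}$ we have $\|\dot\Delta+H\Delta\|\le C\|\Delta\|/t$. Hence
$$\dot x\ge2bs\,x-\frac Ct(x+y),\qquad\dot y\le2as\,y+\frac Ct(x+y),$$
where neither $C$ nor the threshold on $t$ depends on $\tilde\theta$. Fix $T\ge M$ beyond which these estimates hold and $C/t\le(b-a)s/2$. Then
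$$\dot x-\dot y\ge(a+b)s\,(x-y).$$
So if $x(T)>y(T)$, the inequality $x>y$ persists as long as $\|\Delta\|\le t^{-r}$, and during that period $\dot x\ge2as\,x$. Since $s$ decreases, any two times $t'\le t$ in that period satisfy
$$\|\Delta(t')\|\le\sqrt2\,e^{-a(t-t')s(t)}\|\Delta(t)\|.\tag{3}$$

**Step 3: a finite difference.** The time-$T$ flow map is a diffeomorphism onto an open set, so $\theta(T)$ is a density point of the image of $\mathcal N_M$. The cone $\{x>y\}$ is open and nonempty. We may therefore start $\tilde\theta$ in $\mathcal N_M$, arbitrarily close to $\theta^0$, with $x(T)>y(T)$.

Because $\int^\infty s=\infty$, there is a first time $\tau>T$ at which $\|\Delta(\tau)\|=\tau^{-r}$. By continuous dependence, $\tau\to\infty$ as $\tilde\theta(0)\to\theta^0$.

Fix $w>0$ with $2^J\sqrt2\,e^{-aw}\le\frac12$, and set $h=w/s(\tau)=w\tau^{1-\beta}$. For large $\tau$ we have $\tau-Jh\ge\tau/2\ge T$. Using (3) for the first inequality below and the definition of $\mathcal N_M$ for the last estimate,
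$$\frac12\tau^{-r}\le\Big\|\sum_{j=0}^J(-1)^j\binom Jj\Delta(\tau-jh)\Big\|\le h^J\sup_{[\tau/2,\tau]}\|\Delta^{(J)}\|=O(\tau^{1/2-J\beta}).$$
The implied constant does not depend on $\tilde\theta$, so this contradicts $J\beta>r+\frac12$. Every $\mathcal N_M$ is therefore null, which proves part 1.

For part 2, use part 1 and Lemma 3(3) to choose $T$ with $\|\nabla\mathcal L(\theta(T))\|<\delta$ and $\nabla^2\mathcal L(\theta(T))\succ-\delta I$. Then apply Lemma 4(1). ∎

## C Global Convergence: Proof of Theorem 2

### C.1 Curvature in a Generic Frozen Parameter

Fix $Y$ and a rational $\beta\in(0,\frac18)$, and regard $\mathcal L$ as a function of $(\theta,z)$. For $t\ge1$, call $\theta$ *$t$-stationary for $z$* if
$$\|\theta\|\le t^{1/2},\qquad\mathcal L\le t^\beta,\qquad\|\nabla_\theta\mathcal L\|\le t^{-1/2},\qquad\nabla^2_\theta\mathcal L\succeq-t^{\beta-1}I.$$
Let $\mathcal H$ be the Hessian of $\mathcal L$ in $(\theta,z)$, and let $\mathcal H[v,\nu]$ be its quadratic form at the vector $(v,\nu)$.

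**Lemma 5.** For almost every $z$ and all sufficiently large $t$ of the form $2^j$, every $t$-stationary point satisfies
$$\|\nabla_z\mathcal L\|\le t^{4\beta},\qquad\mathcal H[v,\nu]\ge-t^{4\beta}\Big(\frac{\|v\|^2}t+\|\nu\|^2\Big)\quad\text{for all }v,\nu.\tag{4}$$

*Proof.* Fix a cube $\mathcal Q$. Let $S_t$ consist of the $z\in\mathcal Q$ having a $t$-stationary point that violates (4). Select such a point $\Theta(z)$ definably in $(t,z)$. Let $V(z),g(z),h(z)$ be the values of $\mathcal L,\nabla_\theta\mathcal L,\nabla_z\mathcal L$ at $(\Theta(z),z)$. Primes denote derivatives in $z$.

Apply Lemma 2 with $M=t^\beta$ to $t^{-1/2}\Theta$, $t^{1/2}g$ and $t^{-\beta}V$. Outside a subset of $S_t$ of measure $Ct^{-\beta}$,
$$\|\Theta'\|\le t^{1/2+\beta},\qquad\|g'\|\le t^{\beta-1/2},\qquad\|V'\|\le t^{2\beta}.$$
On the definable set where these bounds hold, the identity $V'=g^\top\Theta'+h^\top$ gives $\|h\|\le2t^{2\beta}$. A second application of Lemma 2 gives $\|h'\|\le2t^{3\beta}$ outside a further set of measure $Ct^{-\beta}$.

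Consider a remaining point $z$. By the chain rule, $\mathcal H$ maps $(\Theta'\nu,\nu)$ to $(g'\nu,h'\nu)$. Write $(v,\nu)=(u,0)+(\Theta'\nu,\nu)$, so that $\|u\|^2\le2\|v\|^2+2t^{1+2\beta}\|\nu\|^2$. Then
$$\begin{aligned}\mathcal H[v,\nu]&\ge-t^{\beta-1}\|u\|^2-2t^{\beta-1/2}\|u\|\|\nu\|-3t^{3\beta}\|\nu\|^2\\&\ge-2t^{\beta-1}\|u\|^2-4t^{3\beta}\|\nu\|^2\\&\ge-4t^{\beta-1}\|v\|^2-8t^{3\beta}\|\nu\|^2.\end{aligned}$$
When $t^\beta\ge8$, this shows that $\Theta(z)$ satisfies (4), contrary to its selection. No point remains, and so $S_t$ has measure at most $Ct^{-\beta}$. The Borel–Cantelli lemma, applied on countably many cubes, finishes the proof. ∎

### C.2 The Loss Tends to Zero

Fix $z$ as in Lemma 5 and a $t$-stationary point $\theta$ satisfying (4). Take a unit vector $\pi\in\mathbb R^{d_o}$ and signs $c\in\{\pm1\}^n$. In each case we choose a unit vector $e$ and use the directions
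$$v=\pi e^\top,\qquad\nu=ec^\top,$$
where $v$ perturbs $W$ in case (O) and $P$ in case (W). Thus $\|v\|=1$ and $\|\nu\|^2=n$. We claim that
$$F(\theta+\tau v,z+s\nu)=F_s+s\tau\,\pi c^\top,\tag{5}$$
where $F_s$ does not depend on $\tau$ and equals $F(\theta,z)$ at $s=0$.

**Case (O).** Since $m>2n+d_o$, we can take $e$ orthogonal to the columns of $\Phi(\vartheta)$ and $\Xi$ and to the rows of $W$. Then $W\Phi$ is unchanged, and
$$(W+\tau\pi e^\top)(\Xi+sec^\top)=W\Xi+s\tau\,\pi c^\top.$$
So (5) holds with $F_s$ constant.

**Case (W).** The width condition lets us take $e$ orthogonal to $\mathbf 1$, to the columns of $X$ and of all $B_\ell$, and to the rows of $P$ and of all $A_\ell\operatorname{diag}(\gamma_\ell)$. Let $U_\ell^s$ and $F_s$ be the stream and output at $(\theta,X)$ when $\epsilon^2$ is replaced by $\epsilon^2+s^2/d$ in every $\mathrm{LN}_\ell$.

The columns of $U^s_\ell$ lie in the span of the columns of $X$ and the $B_\ell$, so they are orthogonal to $e$. Adding $\pm se$ to such a column preserves its mean and increases its variance by $s^2/d$. The added vector is annihilated by $A_\ell\operatorname{diag}(\gamma_\ell)$. By induction on $\ell$, the original network on input $X+sec^\top$ has stream $U_\ell^s+sec^\top$. Multiplying by $P+\tau\pi e^\top$ gives (5).

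Now put $\Lambda(\tau,s)=\mathcal L(\theta+\tau v,z+s\nu)$. At the origin, (5) gives
$$\Lambda_{\tau\tau}=0,\qquad\Lambda_{\tau s}=\frac1N\pi^\top(F-Y)c,\qquad\Lambda_{ss}=\begin{cases}0&\text{in (O)},\\(d\epsilon)^{-1}\partial_\epsilon\mathcal L&\text{in (W)}.\end{cases}$$
In (W), the output is invariant under $(X,B_\ell,\epsilon,P)\mapsto(\lambda X,\lambda B_\ell,\lambda\epsilon,P/\lambda)$ for $\lambda>0$. Differentiating at $\lambda=1$ and using (4),
$$|\epsilon\,\partial_\epsilon\mathcal L|\le\|\theta\|\|\nabla_\theta\mathcal L\|+\|X\|\|\nabla_X\mathcal L\|\le Ct^{4\beta}.$$
Hence $|\Lambda_{ss}|\le Ct^{4\beta}$ in both cases. By (4), the matrix
$$\begin{pmatrix}t^{4\beta-1}&\Lambda_{\tau s}\\\Lambda_{\tau s}&\Lambda_{ss}+nt^{4\beta}\end{pmatrix}$$
is positive semidefinite, so $\Lambda_{\tau s}^2\le Ct^{8\beta-1}$. Maximizing over $\pi$ and averaging over $c$ yields
$$\mathcal L(\theta)\le Ct^{8\beta-1}.$$

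For almost every $\theta^0$, Theorem 1 and Lemma 3 show that $\theta(t)$ is $t$-stationary for all large $t$. The last bound therefore holds along the flow at large dyadic times. Since the loss decreases, it holds at all large times. Taking a sequence of rational $\beta\downarrow0$ proves the flow statement in Theorem 2(1), and Lemma 4(1) gives the GD statement.

### C.3 A Finite and Regular Limit

The following is a version of the Sard theorem for generalized critical values (Kurdyka et al., 2000), with a proof for our setting.

**Lemma 6.** Fix $z$. For $Y$ outside a null set $K$, every gradient flow with $\mathcal L(\theta(t))\to0$ converges to a point $\theta^*$ with $\mu(\theta^*)>0$.

*Proof.* For $\rho\ge1$ and $0<\delta<\frac14$, let $K_{\rho,\delta}$ consist of the labels $Y$ for which some $\theta$ satisfies
$$\|\theta\|\le\rho,\qquad\|F(\theta)-Y\|\le\delta,\qquad\rho\sqrt{\mu(\theta)}\le\delta.$$
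Select such a point $\Theta(Y)$ definably in $(\rho,\delta,Y)$, and put $E(Y)=F(\Theta(Y))-Y$. Within a fixed cube, Lemma 2 gives $\|\Theta'\|\le\rho/\sqrt\delta$ and $\|E'\|\le\sqrt\delta$ outside a set of measure $C\sqrt\delta$.

At any remaining point, $\nabla F\,\Theta'=I+E'$. Multiply on the left by a unit row vector $u^\top$ with $\|u^\top\nabla F\|=\sqrt\mu$. This gives $1-\sqrt\delta\le\sqrt\delta$, which is false. Thus $K_{\rho,\delta}$ has measure at most $C\sqrt\delta$ in the cube, uniformly in $\rho$. By Fatou's lemma, the set
$$K=\bigcap_{j\ge5}\ \liminf_{\rho\to\infty,\ \rho\in\mathbb N}K_{\rho,1/j}$$
is null.

Let $Y\notin K$ and $\mathcal L(\theta(t))\to0$. By Lemma 3, either $\theta(t)$ converges or $\|\theta(t)\|\to\infty$.

Suppose the latter. The observable $\|\theta\|\sqrt{\mu(\theta)}$ has a limit. If the limit were zero, the times at which $\|\theta(t)\|=\rho$ would show that $Y\in K$. So the observable is eventually at least some $\kappa>0$. The flow is nonconstant, so $F\ne Y$ along it, and
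$$-\frac d{dt}\|F-Y\|\ge\sqrt\mu\,\|\dot\theta\|\ge\kappa\frac d{dt}\log\|\theta\|.$$
This bounds $\|\theta(t)\|$, a contradiction. Hence $\theta(t)\to\theta^*$ with $F(\theta^*)=Y$. Finally, $\mu(\theta^*)=0$ would again put $Y$ in $K$. ∎

The exceptional sets in Lemmas 5 and 6 arise by countable operations on sets definable jointly in $(z,Y)$. They are therefore Borel, and they are null by Fubini's theorem.

Outside these sets, for almost every $\theta^0$, the flow converges to a zero $\theta^*$ of the loss with $\mu(\theta^*)>0$. Put $\mu_*=\mu(\theta^*)/2$, and apply Lemma 4(2) with $\mathcal U=\{\mu>\mu_*\}$. Choose $T$ with $\theta(T)\in\mathcal V$. By Lemma 4(1), for all small $\eta$ the iterate $\theta^{k_0}$ lies in $\mathcal V$ and has loss at most $\mathcal L(\theta^0)$. The subsequent iterates stay in $\mathcal U$, converge, and satisfy (2). This proves Theorem 2(2). ∎

## D Proofs of the Propositions

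**Proof of Proposition 1.** For almost every $\theta^0$, the matrix $[Q\mathcal B,Q\mathcal A^\top]$ has full column rank. By Sylvester's law of inertia, $\mathcal C(\theta^0)$ then has $q$ positive eigenvalues.

If $M$ is invertible and $MX=X$, the substitution $(\mathcal A,\mathcal B)\mapsto(\mathcal AM^{-1},M\mathcal B)$ replaces $U_\ell$ by $MU_\ell$ and preserves $F$. Differentiating along $M=I+\tau EQ$, for arbitrary $E$, gives
$$\nabla_{\mathcal B}\mathcal L\,\mathcal B^\top Q=\mathcal A^\top\nabla_{\mathcal A}\mathcal L\,Q.$$
The terms of order $\eta$ in $\mathcal C(\theta^{k+1})-\mathcal C(\theta^k)$ therefore cancel, and this difference has norm at most $\eta^2\|\nabla\mathcal L(\theta^k)\|^2$.

Let
$$R_k=\alpha+\|\mathcal B^0\|+\sum_{j<k}\|\theta^{j+1}-\theta^j\|.$$
We show by induction that $R_k\le R$. Suppose this holds at $k$. The iterates through $\theta^{k+1}$ then lie in the ball of radius $2R$, so (2) holds for these steps, and
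$$\eta^2\sum_{j\le k}\|\nabla\mathcal L(\theta^j)\|^2\le2\eta\mathcal L(\theta^0)\le\alpha^2.$$
Since $Q\mathcal B\mathcal B^\top Q\succeq\mathcal C$, Weyl's inequality gives $\sigma_{\min}(Q\mathcal B^j)\ge\alpha$ for $j\le k$.

Write $U_L=X+\mathcal B\Psi$, where $\Psi$ stacks the values of the $\psi_\ell$. At these iterates, every $c\in\mathbb R^n$ satisfies $\|U_Lc\|\ge\|Q\mathcal B\Psi c\|\ge\alpha\|\Psi c\|$. Consequently
$$\varsigma\|c\|\le\|Xc\|\le\Big(1+\frac{\|\mathcal B\|}\alpha\Big)\|U_Lc\|.$$
Using only the derivative in $P$, we obtain $\sqrt{\mu(\theta^j)}\ge\sigma_{\min}(U_L)\ge\varsigma\alpha/R_j$.

With $e_j=\|F(\theta^j)-Y\|$, inequalities (1) and (2) give $e_j-e_{j+1}\ge\frac12\sqrt{\mu(\theta^j)}\,\|\theta^{j+1}-\theta^j\|$. Therefore
$$\log\frac{R_{k+1}}{R_0}\le\sum_{j\le k}\frac{R_{j+1}-R_j}{R_j}\le\frac{2e_0}{\varsigma\alpha},$$
which closes the induction. The rate now follows from (2).

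Under Xavier initialization, the Gram matrices of $[\mathcal B,\mathcal A^\top]$ and $Q[\mathcal B,\mathcal A^\top]$ tend to $2I$ in probability as $d\to\infty$. Hence $\alpha\to1$ and $\|\theta^0\|$ stays bounded. Moreover, $F$ is a smooth function of $(\mathcal AX,\mathcal A\mathcal B,\omega)$ that does not depend on $d$. Thus $R,\mathsf G,\mathsf L$ and $\mathcal L(\theta^0)$ stay bounded as well. ∎

**Proof of Proposition 2.** Let $cx+c'$ be the least-squares line. Put $r_i=cx_i+c'-y_i$ and $\kappa=\sum_ir_ix_i^2$. For distinct inputs and $N\ge3$, both $c$ and $\kappa$ are nonzero linear functionals of the labels. So $c\kappa\ne0$ for almost all data.

Define $\theta^*$ by $p=c$, $b'=c'/c$, $w_j=b_j=0$ and $a_j=\operatorname{sign}(c\kappa)$. It realizes the least-squares line and has positive loss. The vector $r$ is orthogonal to affine functions of the inputs, and $\sigma''(0)>0$. For $\theta$ near $\theta^*$, Taylor expansion in $w$ therefore gives
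$$N\big(\mathcal L(\theta)-\mathcal L(\theta^*)\big)\ge\sum_ir_if(\theta;x_i)=\frac{p\kappa}2\sum_ja_j\sigma''(b_j)w_j^2+O(\|w\|^3)\ge0.$$
Thus $\theta^*$ is a local minimizer, and Lemma 4(2) applies. If the block is multiplied by $\lambda>0$, the same argument works with $b'=c'/(\lambda c)$. ∎
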